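# Reinforcement Learning From the Order of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

A greedy policy depends only on how its evaluation function orders states. The guarantees of efficient value-based algorithms nevertheless depend on errors in the values. We show that, for linear evaluation functions, error in the ordering is enough. We give a polynomial-time algorithm, ORD, whose greedy decisions lose at most $\tilde O(d^2)\zeta+\epsilon$. Here $d$ is the number of features, and $\zeta$ is the error of the best linear evaluator after an arbitrary monotone relabelling of its scores. No margin, smoothness or distributional assumption is made. When the features order states correctly, this gives a greedy policy improvement step for every binary decision process. With an exploratory restart distribution it gives a near-optimal policy.

We then show that two natural economies destroy this efficiency for statistical-query learners. If only *sibling* states are correctly ordered, with margin $\gamma$, the complexity is $\exp(\tilde\Theta(\gamma^{-1/2}))$. If all states are correctly ordered but only one-step transitions are observed, it is superpolynomial.

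## 1 Introduction

Weaver and Baxter [1] argued that an approximate value function should be judged by the order in which it places states. They exhibited systems in which TD($\lambda$) abandons an optimal policy in order to reduce its squared error. Their remedy, STD($\lambda$), fits differences in value between siblings, the states between which a decision is made.

STD($\lambda$) still fits magnitudes, and its improvement guarantee covers one two-state system. This leaves the question behind that work unanswered. If linear features can order the states correctly, however badly they fit the values, can good weights be found efficiently?

We show that they can. Section 2 gives an example in which even the ideal objective of [1] fails. Section 3 presents ORD and bounds its loss by the ordering error alone (Theorem 1). Section 4 deduces policy improvement (Theorem 2) and near-optimality (Theorem 3). Section 5 shows why ORD compares states that are not siblings (Theorem 4) and why it does not bootstrap (Theorem 5).

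### 1.1 Previous work on ordering states

The classical analysis of TD($\lambda$) bounds error in the values [2], and greedy use of such approximations can go badly wrong [3]. Differential training [4] and relative value learning [5] fit differences of values. Recent work on exploration with linear features [6, 7, 8] assumes that the values are exactly or nearly linear.

Classification-based methods [9, 10, 11, 12] need only correct orderings, but they call an oracle for cost-sensitive classification. Theorem 1 implements that oracle in polynomial time. Mei et al. [13] prove global convergence of policy gradient under ordering conditions, for a single decision among finitely many actions.

A monotone function of a linear score is called a single-index model. The distribution-free algorithms known to us [14, 15, 16, 17] have costs polynomial in a Lipschitz constant and a norm bound. Under a pure ordering assumption these can be exponentially large. Such dependence has been removed for noisy halfspaces [18, 19]. We know of no earlier polynomial-time, distribution-free algorithm for an arbitrary unknown monotone link, even when $\zeta=0$.

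ORD uses three existing devices:

- regression on the level sets of an earlier fit [14, 20];
- the leverage-reducing reweighting of Cohen et al. [21];
- the subsampling argument of Kearns and Li [22].

The new ingredient is Lemma 2. Without looking at any rewards, it constructs a small space of bounded functions that detects every monotone function of a linear score. Earlier lower bounds are discussed in section 5.

## 2 Sub-optimal Policies From Well-ordered Features

Consider a single decision between two siblings. One has features $(0,0)$ and value 0. The other has value 1, and its features are $(1,0)$, $(0,5)$ or $(10,10)$ with equal probability. The weights $(1,1)$ place every state of value 1 above the state of value 0, and so implement the optimal policy.

The objective that [1] would ideally minimise is the squared error in sibling differences. Here it is proportional to

$$(w_1-1)^2+(5w_2-1)^2+(10w_1+10w_2-1)^2 .$$

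Its minimiser has $w_1=-1/21$, so one decision in three is wrong. Squared error penalises a correct decision for being too confident, whether it is applied to values or to their differences.

## 3 Learning the Order - ORD

### 3.1 Siblings, loss and ordering error

We use binary decision processes in which the controller picks the next state. On entering a state $x$, the system draws a reward in $[0,1]$ and a pair of sibling states, from a distribution depending only on $x$. The policy chooses which sibling to enter. Every Markov decision process with two actions has this form, with its state-action pairs as the states. For $\alpha\in[0,1)$, let

$$J^\mu(x):=(1-\alpha)\,\mathbb E^\mu\Big[\sum_{t\ge0}\alpha^t r_t\,\Big|\,x_0=x\Big]\in[0,1].$$

Fix a policy $\mu$, not necessarily stationary, and a distribution $\nu$ over sibling pairs $(x,x')$. Let $\phi$ be the feature map, and write

$$\Delta=J^\mu(x)-J^\mu(x'),\qquad z=\phi(x)-\phi(x'),\qquad \Delta_\pm=\max(\pm\Delta,0).$$

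A decision rule that chooses $x$ with probability $p(x,x')$ has *loss*

$$L(p):=\mathbb E_\nu\big[(1-p)\Delta_++p\Delta_-\big].$$

This is the expected value given up by not taking the better sibling. For a weight vector we count ties as mistakes:

$$L(w):=\mathbb E_\nu\big[\Delta_+\mathbf 1\{w\cdot z\le0\}+\Delta_-\mathbf 1\{w\cdot z\ge0\}\big]. \tag{1}$$

The *ordering error* of the features is

$$\zeta:=\inf_{w,\,g}\ \mathbb E\,\big|J^\mu(X)-g(w\cdot\phi(X))\big| ,$$

where $X$ is a uniformly chosen member of a pair drawn from $\nu$, and $g:\mathbb R\to[0,1]$ ranges over all nondecreasing functions. It is never larger than the mean absolute error of the best linear approximation. It is zero in the example of section 2.

**Assumption 1.** *The features are vectors in $\mathbb Z^d$ with entries of absolute value at most $2^b$.*

This only fixes the numerical precision. In Theorem 1, $b$ affects the running time and nothing else.

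**Assumption 2.** *The learner can run independent trials, in which it draws a pair from $\nu$, sees both feature vectors, enters one sibling and then follows $\mu$.*

In each trial ORD picks the sibling by a fair coin. It stops at an independent time $T$ with $\Pr(T=t)=(1-\alpha)\alpha^t$. It labels the chosen sibling $r_T$ and the other sibling 0. Each label then has mean equal to half the value of its state. No state needs to be visited twice.

### 3.2 The ORD algorithm

Put $D=d+1$ and $\Lambda=(2^{b+1}D)^{D+1}$. For a finite set $S$ of sample indices, with vectors $v_i=(1,\phi(x_i))$, we construct a space $W(S)\subseteq\mathbb R^S$.

To *reweight* a set of $m$ indices, start with $\rho_i=1$ and define

$$\Sigma=\Lambda^{-2}I+\sum_i\rho_i^2v_iv_i^\top,\qquad \tau_i=\rho_i^2\,v_i^\top\Sigma^{-1}v_i .$$

While some $\tau_i$ exceeds $8D/m$, halve $\rho_i$ for the first such $i$ and recompute.

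Let $S_1=S$. Reweight $S_j$, let $U_j$ be the indices whose weights remain 1, and put $S_{j+1}=S_j\setminus U_j$. Stop when nothing is left. The space $W(S)$ is spanned by the following vectors from all rounds $j$, extended by zero:

$$\mathbf 1_{U_j}\qquad\text{and}\qquad(\rho_i\,\theta\cdot v_i)_{i\in S_j}\quad(\theta\in\mathbb R^D).$$

---

**Algorithm 1** The ORD algorithm

1. **Given:** $n$ trials with labels $y\in[0,1]^{2n}$, an integer $M\ge1$ and a confidence parameter $\delta$.
2. Set $\hat f^0=0$.
3. **for** $k=0,\dots,M-1$ **do**
   - Let $W_k$ be the direct sum of $W(S)$ over the level sets $S$ of $\hat f^k$.
   - Let $p^k$ be the least-squares projection of $y$ onto $W_k$.
   - Clip $p^k$ to $[0,1]$ and round it down to multiples of $1/M$, giving $\hat f^{k+1}$.
4. Let $\hat f=\hat f^k$ for the $k<M$ minimising $\|p^k-\hat f^k\|_2$.
5. Orient each pair $i$ so that its difference $\hat\Delta_i$ in $\hat f$ is nonnegative. Define $\hat L(w)=\frac1n\sum_i\hat\Delta_i\mathbf 1\{w\cdot z_i\le0\}$.
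6. **for** each power of two $m\le n$, **repeat** $\lceil\log_2(4/\delta)\rceil$ times:
   - Draw $m$ pairs uniformly with replacement, keeping each draw $i$ with probability $\hat\Delta_i$.
   - Solve the inequalities $w\cdot z_i\ge1$ for the kept pairs, if they are feasible.
7. Among these solutions and $w=0$, return one minimising $\hat L$.

---

Throughout, $c$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. Under Assumptions 1 and 2, there are $n$ and $M$, polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$, for which ORD returns, with probability at least $1-\delta$, weights satisfying*

$$L(w)\le c\,d^2\log^2 n\cdot\zeta+\epsilon .$$

*Its running time is polynomial in $n$ and $b$.*

A factor growing with $d$ should be expected. The problem contains agnostic learning of halfspaces, for which constant factors are ruled out under complexity assumptions [23].

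### 3.3 Analysis of ORD

We use a standard consequence of Cramer's rule. Consider inequalities $a\cdot\theta\ge1$ in at most $D$ unknowns, with integer coefficients bounded by $2^{b+1}$. If they have a solution, they have one of norm at most $\Lambda$.

**Lemma 1** (after [21])**.** *Reweighting stops in polynomial time, and more than half of the weights remain 1.*

*Proof.* Since $\tau_i\le\rho_i^2\Lambda^2\|v_i\|^2$, each weight is halved $O(\log(m\Lambda))$ times. Halving a weight decreases $\Sigma$, so no $v_i^\top\Sigma^{-1}v_i$ ever decreases. An index that has been halved therefore finishes with $\tau_i>2D/m$. Since $\sum_i\tau_i\le D$, there are fewer than $m/2$ such indices. □

Let $\ell=\log_2(4n)$ and $K=105D\ell$. For $|S|\le2n$ there are at most $\ell$ rounds, so $\dim W(S)\le(D+1)\ell$. The sets $U_j$ partition $S$, so $W(S)$ contains the constants.

Call $e\in\mathbb R^S$ *ordered* if $e_i=g(w\cdot\phi(x_i))$ for some $w$ and some nondecreasing real function $g$.

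**Lemma 2.** *For every ordered $e\in\mathbb R^S$ there is $h\in W(S)$ with*

$$\|h\|_\infty\le K\qquad\text{and}\qquad\sum_{i\in S}|e_i|\le\sum_{i\in S}e_ih_i .$$

*Proof.* Write $t_i=\theta\cdot v_i$, and impose on $\theta$ the conditions

$$t_i-t_{i'}\ge1\ \text{ if }e_i>e_{i'},\qquad t_i\ge1\ \text{ if }e_i>0,\qquad t_i\le-1\ \text{ if }e_i\le0 .$$

They can be met by shifting and scaling $w\cdot\phi$. Fix a solution with $\|\theta\|\le\Lambda$. Then $|t_i|\ge1$, and

$$e_it_i\ge0,\qquad t_i<t_{i'}\ \Rightarrow\ e_i\le e_{i'} . \tag{2}$$

Consider round $j$, and put

$$m=|S_j|,\qquad \sigma^2=\frac1m\sum_{S_j}\rho_i^2t_i^2,\qquad q_i=\rho_it_i/\sigma .$$

Since $U_j$ is nonempty, $m\sigma^2\ge1$. Hence $\theta^\top\Sigma\theta\le1+m\sigma^2\le2m\sigma^2$. By Cauchy–Schwarz,

$$\rho_i^2t_i^2\le\tau_i\,\theta^\top\Sigma\theta\le16D\sigma^2 .$$

Thus $|q_i|\le4\sqrt D$ and $\sum q_i^2=m$. By (2), every term of $Q:=\sum_{S_j}e_iq_i$ is nonnegative.

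The indices with $|q_i|>1/2$ carry at least $3m/4$ of $\sum q_i^2$, so those of one sign carry at least $3m/8$. Suppose first that this sign is positive. Let $I=\{i:q_i>1/2\}$ and $e_*=\min_Ie_i\ge0$. Then

$$Q\ge e_*\sum_Iq_i\ge e_*\,\frac{3m}{32\sqrt D}. \tag{3}$$

Now take $i\in U_j\setminus I$ and $i'\in I$. Because $\rho_i=1$ and $\rho_{i'}\le1$,

$$t_i/\sigma=q_i\le\tfrac12<q_{i'}\le t_{i'}/\sigma .$$

So (2) gives $e_i\le e_*$. For $i\in U_j\cap I$ we have instead $0\le e_i\le2e_iq_i$. With (3), these bounds give

$$\sum_{U_j}(e_i)_+\le me_*+2Q\le13\sqrt D\,Q .$$

Since $|e_i|=2(e_i)_+-e_i$, the vector $h^j=26\sqrt D\,q-\mathbf 1_{U_j}$ satisfies

$$\sum_{U_j}|e_i|\le\sum_Se_ih^j_i .$$

If the sign is negative, apply the same argument to $(-e,-t)$, which also satisfies (2). This gives the same inequality with $h^j=26\sqrt D\,q+\mathbf 1_{U_j}$.

In both cases $h^j\in W(S)$ and $\|h^j\|_\infty\le105D$. Take $h=\sum_jh^j$. □

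The step $e_i\le e_*$ replaces a margin assumption. States whose scores are too small to be detected are controlled by states with larger scores, which need not be their siblings.

From now on, $\|\cdot\|_1$, $\|\cdot\|_2$ and inner products on $\mathbb R^{2n}$ refer to the uniform distribution on the indices. Let $f_i=J^\mu(x_i)/2$.

**Proposition 1.** *Suppose $n\ge cM\big(M^2d\ell^2+\log(1/\delta)\big)$. With probability at least $1-\delta/4$, every ordered $f^\circ\in\mathbb R^{2n}$ satisfies*

$$\|f^\circ-\hat f\|_1\le K\big(\|f^\circ-f\|_1+3M^{-1/2}\big).$$

*Proof.* Let $\Pi_k$ be the projection onto $W_k$. Since $\hat f^k\in W_k$,

$$\|y-\hat f^k\|_2^2=\|y-p^k\|_2^2+\|p^k-\hat f^k\|_2^2 .$$

Clipping does not increase the squared distance to $y$, and rounding increases it by at most $2/M$. Summing over $k$ gives $\sum_{k<M}\|p^k-\hat f^k\|_2^2\le3$. The selected $k$ therefore has

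$$\|\Pi_k(y-\hat f)\|_2\le\sqrt{3/M}. \tag{4}$$

Next we control the noise $\xi=y-f$. Condition on the sampled states. Each $W_k$ is determined by $\hat f^k$ and has dimension at most $r=(M+1)(D+1)\ell$. Given $W_k$, the vector $\hat f^{k+1}$ is determined by which of the $2nM$ inequalities $p^k_i\ge j/M$, $1\le j\le M$, hold. Halfspaces in a space of dimension at most $r$ allow at most $(2nM+1)^r$ such patterns. Every space that can occur thus belongs to a fixed family of at most $M(2nM+1)^{rM}$ spaces.

The vector $\xi$ consists of $n$ independent, centred pairs with entries in $[-1,1]$. For a fixed $h$ with $\|h\|_2=1$, Hoeffding's inequality gives $\Pr(\langle h,\xi\rangle>a)\le e^{-na^2/2}$. The unit sphere of each space has a $\frac12$-net of size at most $5^r$. Hence $\|\Pi_k\xi\|_2\le M^{-1/2}$ for every $k$, except with probability

$$M(2nM+1)^{rM}\,5^r\,e^{-n/(8M)}\le\delta/4 .$$

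Together with (4), this gives $\|\Pi_k(f-\hat f)\|_2\le3M^{-1/2}$ for the selected $k$.

On each level set of $\hat f$, the vector $f^\circ-\hat f$ is ordered. Applying Lemma 2 to each level set gives $h\in W_k$ with $\|h\|_\infty\le K$ and

$$\|f^\circ-\hat f\|_1\le\langle f^\circ-f,h\rangle+\langle f-\hat f,h\rangle\le K\|f^\circ-f\|_1+3KM^{-1/2}.\qquad\square$$

*Proof of Theorem 1.* Take $n$ as in Proposition 1. Let $L_n(w)$ be the empirical version of (1) computed from $f$, so that its mean is $L(w)/2$. The integrand in (1) is 1-Lipschitz in $\Delta$. Therefore

$$|\hat L(w)-L_n(w)|\le2\|f-\hat f\|_1\quad\text{for all }w. \tag{5}$$

By the Vapnik–Chervonenkis bound for halfspaces, with probability at least $1-\delta/4$,

$$|L_n(w)-L(w)/2|\le M^{-1/2}\quad\text{for all }w. \tag{6}$$

Fix $(w^\circ,g)$ attaining $\zeta$ to within $M^{-1/2}$, and set $f^\circ_i=g(w^\circ\cdot\phi(x_i))/2$. By Hoeffding's inequality, $\|f^\circ-f\|_1\le\zeta+M^{-1/2}$ with probability at least $1-\delta/4$. Proposition 1 then gives

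$$\|f^\circ-\hat f\|_1\le E:=K(\zeta+4M^{-1/2}),\qquad\|f-\hat f\|_1\le2E .$$

The weights $w^\circ$ have zero loss with respect to $f^\circ$, so $\hat L(w^\circ)\le2E$.

We claim that the returned weights satisfy

$$\hat L(w)\le16E\ln\big(4(n+1)^d\big) \tag{7}$$

with probability at least $1-\delta/4$. This is trivial if $E>1/8$. Otherwise step 6 tries some $m$ with $1/(16E)<m\le1/(8E)$.

A fixed $w$ has $w\cdot z_i>0$ on all kept pairs with probability $(1-\hat L(w))^m$. So a multiple of $w^\circ$ is feasible with probability at least $3/4$. There are at most $(n+1)^d$ sets of the form $\{i:w\cdot z_i\le0\}$. By a union bound, with probability at least $3/4$ every $w$ violating (7) is infeasible. Each repetition thus succeeds with probability at least $1/2$, which proves the claim.

Combining (5), (6) and (7) gives $L(w)=O\big(d^2\ell^2(\zeta+M^{-1/2})\big)$. Choose $M=\lceil(cd^2\ell^2/\epsilon)^2\rceil$. A polynomial $n$ then meets the condition of Proposition 1. All computations are rational linear algebra or linear programming on numbers of polynomial length. □

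The proof has two immediate variants.

- We may give the siblings the features $\pm z$ and the labels $\frac12(1\pm(y_x-y_{x'}))$. Theorem 1 then holds with $\zeta$ replaced by $\inf\mathbb E|\Delta-g(w\cdot z)|$, over odd nondecreasing $g$. So it also suffices to order the sibling *differences*, with the values otherwise arbitrary.
- For decisions among $A$ siblings, apply ORD to a uniformly chosen pair of them. The greedy choice loses at most $\binom A2L(w)$.

## 4 Improving Policy With ORD

Let play start from a pair drawn from $\nu_0$, and let $\eta(\pi)$ be the expected normalised return of $\pi$. Let $\nu_{\pi,t}$ be the distribution of the pair at decision $t$, and put $\nu_\pi=(1-\alpha)\sum_t\alpha^t\nu_{\pi,t}$. Write $\pi_w$ for the greedy policy of $w$, with ties broken by a coin.

Theorem 1 does not by itself prevent degradation, because $\pi_w$ may meet pairs on which it was not trained. We therefore test each candidate on its own distribution, as in [24], and use the ellipsoid method to bound the number of corrections, as in [25]. The result extends the two-state guarantee of [1] to every process with correctly ordered states.

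**Theorem 2.** *Suppose Assumption 1 holds, $\mu$ is stationary, and $J^\mu=g(w^*\cdot\phi)$ on all states for some nondecreasing $g$. Using only trajectories started from $\nu_0$, one can find weights $w$ such that, with probability at least $1-\delta$,*

$$\eta(\pi_w)\ \ge\ \eta(\mu)+\frac{L_w(\mu)}{1-\alpha}-\epsilon\ \ge\ \eta(\mu)-\epsilon .$$

*Here $L_w$ denotes loss with respect to $J^\mu$ under $\nu_{\pi_w}$. The expected time is polynomial in $d$, $b$, $1/\epsilon$, $1/(1-\alpha)$ and $\log(1/\delta)$.*

*Proof.* Handing the decisions from $\mu$ to $\pi_w$ one at a time gives the performance difference identity [9],

$$\eta(\pi_w)-\eta(\mu)=\frac{L_w(\mu)-L_w(\pi_w)}{1-\alpha}.$$

It therefore suffices to find $w$ with $L_w(w)\le\epsilon':=(1-\alpha)\epsilon$.

Consider the weights satisfying $w\cdot z>0$ for every pair with $\Delta>0$. By the consequence of Cramer's rule in section 3.3, they include a ball of radius $1/\Lambda$ whose centre has norm at most $\Lambda$. Call $z$ a *valid cut* at $w$ if it comes from a pair with $\Delta>0$ and $w\cdot z\le0$. For some $N$ polynomial in $d$ and $b$, the ellipsoid method cannot receive $N$ valid cuts in succession.

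At each centre $w$, sample from $\nu_{\pi_w}$ by running $\pi_w$ for a geometric time, and run steps 1–5 of ORD. The vector $f$ is itself ordered. By Proposition 1 and (6), polynomially many trials therefore ensure

$$\|f-\hat f\|_1\le\frac{\epsilon'}{16N},\qquad|L_n(w)-L_w(w)/2|\le\frac{\epsilon'}8 .$$

Choose the confidence so that these bounds hold in all calls with probability at least $1-\delta/2$.

If $\hat L(w)\le\epsilon'/4$, accept $w$. Then (5) gives $L_w(w)\le\epsilon'$.

Otherwise draw a pair with $w\cdot z_i\le0$, with probability proportional to $\hat\Delta_i$, and use $z_i$ as the cut. Pairs whose true difference is not positive contribute at most $2\|f-\hat f\|_1$ to $\hat L(w)$. The cut is thus invalid with probability at most $1/(2N)$.

A run of $N$ steps therefore accepts with probability at least $1/2$. Make up to $\lceil\log_2(2/\delta)\rceil$ runs. □

For near-optimality we use a restart distribution $\nu$, as in [9]. Consider the policies that make finitely many greedy decisions, each with its own weights, and then toss coins. Let $\zeta^*$ be the supremum of their ordering errors under $\nu$.

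**Theorem 3.** *Suppose Assumption 1 holds and the learner can restart from $\nu$. Given $C\ge1$, one can find a policy $\hat\pi$ of the kind just described such that, with probability at least $1-\delta$,*

$$\eta(\hat\pi)\ \ge\ \eta(\pi^*)-\frac{c\,C\,d^2\log^2n}{1-\alpha}\,\zeta^*-\epsilon$$

*for every policy $\pi^*$ with $\nu_{\pi^*,t}\le C\nu$ for all $t$. The number of trials $n$ is polynomial in $d$, $C$, $1/\epsilon$, $1/(1-\alpha)$ and $\log(1/\delta)$. The expected time is polynomial in these quantities and $b$.*

*Proof.* We use policy search by dynamic programming [10, 11]. Let $H=\lceil\ln(2/\epsilon)/(1-\alpha)\rceil$, and let $\mu_0$ toss coins. For $k=1,\dots,H$, apply ORD to $\mu_{k-1}$ with accuracy $(1-\alpha)\epsilon/(2C)$ and confidence $\delta/H$. Call the result $w_k$ and its loss $L_k$. Let $\mu_k$ make one greedy decision with $w_k$ and then follow $\mu_{k-1}$. Return $\mu_H$.

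Let $\pi^t$ follow $\pi^*$ for $t$ decisions and then follow $\mu_{H-t}$. The policies $\pi^{t+1}$ and $\pi^t$ differ only at decision $t$, after which both follow $\mu_{H-t-1}$. Hence

$$\eta(\pi^{t+1})-\eta(\pi^t)\le\alpha^tCL_{H-t}.$$

Also $\eta(\pi^*)-\eta(\pi^H)\le\alpha^H\le\epsilon/2$. Sum over $t$ and apply Theorem 1. □

Some exploration assumption is necessary. Take a binary tree of depth $H$ with absorbing leaves, one of which pays reward, and let $\alpha=1-1/H$. Give each node as features its path, written with signs and padded with zeros, and an indicator of its depth. Every policy has values of the form $\max(0,w\cdot\phi)$, so $\zeta^*=0$. Yet finding the leaf from the root takes $\Omega(2^H)$ trials.

## 5 Comparison With State and Temporal Differences

ORD departs from STD(0) in two ways. It relies on the order of states that are never compared in play, and it uses returns in place of one-step differences. We now show that each departure is needed.

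### 5.1 Learners that use averages

A *statistical-query* learner [26] submits functions of an observation, with values in $[-1,1]$, and is told their expectations approximately. It has *cost* $Q$ if it makes at most $Q$ queries and tolerates errors of $1/Q$. Its computation is unrestricted. This models methods driven by expected updates, with any loss function or architecture.

Both lower bounds use the same device. Let $N$ be a large multiple of 4, and let

$$G=\Big\{s\in\{\pm1\}^N:\prod_is_i=1\Big\}.$$

A secret $u$ is drawn uniformly from $G$. For $s\in G$, write $t=u\cdot s/4$, which is an integer. Expectations over $s$ are uniform unless stated otherwise.

**Lemma 3.** *Let $\kappa(t)=\int e^{i\omega t}\,d\lambda(\omega)$, where $\lambda$ is a complex measure on $\{1/3\le|\omega|\le\pi\}$ with total variation $V$. For every $h:G\to[-1,1]$,*

$$\mathbb E_u\big|\mathbb E_s[h(s)\kappa(t)]\big|\le2V\cos^N(1/12).$$

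*Proof.* Write $\chi_A(s)=\prod_{k\in A}s_k$. Then

$$e^{i\omega t}=\prod_k\Big(\cos\frac\omega4+i\,u_ks_k\sin\frac\omega4\Big)=\sum_Ac_A\,\chi_A(u)\chi_A(s),$$

with $|c_A|\le\cos^N(1/12)$. On $G$ we have $\chi_A=\chi_{A^c}$, and the characters are otherwise orthogonal. Parseval's identity, first in $u$ and then in $s$, gives

$$\mathbb E_u\big|\mathbb E_s[h(s)e^{i\omega t}]\big|^2\le4\cos^{2N}(1/12).$$

Take square roots and integrate over $\omega$. □

Call a family of processes *hidden* if there is one reference process whose answer to each query differs from the true answer by $e^{-\Omega(N)}$, on average over $u$. For such a family, give the reference answer whenever the tolerance allows it. By Markov's inequality, a learner of cost $Q$ then receives only reference answers, except with probability $Q^2e^{-\Omega(N)}$. Up to this additive error, its expected loss is that of a rule chosen independently of $u$.

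### 5.2 Ordering only the siblings

Rescale so that $\|z\|\le1$. Say that the features *order siblings with margin $\gamma$* if some unit vector $w^*$ has $\operatorname{sign}(\Delta)\,w^*\cdot z\ge\gamma$ whenever $\Delta\ne0$.

Learning under this condition includes learning halfspaces with Massart noise to optimal error. That problem is known to be hard for statistical queries [27, 28], and our use of polynomial features follows [28]. The upper bound below adapts one-sided polynomial approximation [29] and squared-polynomial certificates [30]. What Theorem 4 adds is that the two exponents match.

**Theorem 4.**

*(a) If the features order siblings with margin $\gamma$, a rule of loss at most $\epsilon$ can be found by statistical queries in cost and time $(d+1)^{O(\gamma^{-1/2}\log(2/\epsilon))}$.*

*(b) There are one-decision processes, with $d=N^2+1$ and margin $\gamma=N^{-2}$, on which expected loss below $1/(6\sqrt N)$ requires cost $e^{\Omega(N)}$.*

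*When $d$ and $1/\epsilon$ are polynomial in $1/\gamma$, the worst-case cost is therefore $\exp(\tilde\Theta(\gamma^{-1/2}))$.*

*Proof.* (a) Let $k$ be the least integer with $(1+2\sqrt\gamma)^{2k}\ge16/\epsilon$. Put $\Psi=2^{-k/2}(1,z)^{\otimes k}$, so that $\|\Psi\|\le1$. For the current rule $p$, define

$$B_+=\mathbb E[(1-p)\Delta\Psi\Psi^\top],\qquad B_-=-\mathbb E[p\Delta\Psi\Psi^\top].$$

For a unit vector $v$, replacing $p$ by $p+(1-p)(v\cdot\Psi)^2$ reduces the loss by $v^\top B_+v$. Replacing it by $p-p(v\cdot\Psi)^2$ reduces the loss by $v^\top B_-v$.

Suppose $L(p)>\epsilon$. By symmetry we may assume $\mathbb E[(1-p)\Delta_+]>\epsilon/2$. Let $P(a)=T_k(1+2a)$, where $T_k$ is the Chebyshev polynomial. Then $|P|\le1$ on $[-1,0]$, and $P\ge\frac12(1+2\sqrt\gamma)^k$ on $[\gamma,1]$. Hence

$$\mathbb E\big[(1-p)\Delta\,P(w^*\cdot z)^2\big]\ge2-1=1 .$$

The roots of $P$ are negative, so its coefficients are positive and sum to $T_k(3)\le6^k$. Thus $P(w^*\cdot z)=v\cdot\Psi$ for some $v$ with $\|v\|^2\le72^k$. It follows that $B_+$ has an eigenvalue of at least $\theta:=72^{-k}$.

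The labels give unbiased estimates of $\Delta$, so we can estimate both matrices to within $\theta/4$ in operator norm. Starting from $p=1/2$, update along any estimated eigenvector whose eigenvalue is at least $\theta/2$. Each update gains at least $\theta/4$. The procedure stops within $4/\theta$ updates, and then $L(p)\le\epsilon$.

(b) Define

$$\kappa(t)=\frac2\pi\int_{\pi/2}^{\pi}\cos(\omega t)\,d\omega .$$

Then $\kappa(0)=1$, and $\kappa(t)=-2\sin(\pi t/2)/(\pi t)<1/4$ at every other integer.

Take $\alpha=0$ and draw $s$ uniformly from $G$. The first sibling has features $(1,ss^\top)$ and a Bernoulli reward of mean $(1+\kappa(t))/2$. The second has features 0 and reward $3/4$. So $\Delta=1/4$ when $t=0$, and $\Delta<-1/8$ otherwise. The weights $(8,-uu^\top)$ give $w\cdot z=8-16t^2$. After normalisation this has margin at least $N^{-2}$.

Let the reference process have $\kappa=0$. Under any policy, a query differs from its reference answer by $\mathbb E_s[h(s)\kappa(t)]$, where $|h|\le1$ and $h$ does not depend on $u$. By Lemma 3 the family is hidden.

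For every $s$,

$$q:=\Pr_u(t=0)=2^{1-N}\binom N{N/2}\in\big[\sqrt{2/N},\,1/2\big].$$

A rule $p$ independent of $u$ therefore has expected loss at least

$$\frac q4\,\mathbb E[1-p]+\frac{1-q}8\,\mathbb E[p]\ \ge\ \frac q8\ \ge\ \frac{\sqrt2}{8\sqrt N}.$$

Since $\sqrt2/8>1/6$, the claim follows. □

In this example the first sibling's value is a function of its linear score, but not a monotone one. The only order missing is among states that are never siblings. Weaver and Baxter regard such pairs as misleading. Theorems 1 and 4 show that their order can make the difference between polynomial and exponential cost.

### 5.3 Using only one-step differences

Now let an observation be a single transition: a state drawn from the stationary distribution of $\mu$, its reward, and the two siblings that follow it. This includes everything that TD(0) uses.

**Theorem 5.** *Fix $\alpha\in[2/3,1)$ and let $\mu$ toss coins. For infinitely many $d$ there are processes with features in $\{\pm1\}^d$ and $\zeta=0$ that have the following property. Any statistical-query learner that observes single transitions, and achieves expected loss below $(1-\alpha)/80$ on the stationary sibling pairs, has cost*

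$$d^{\,\Omega(\log d/(\log\log d)^2)} .$$

By Theorem 1, ORD solves the same processes from returns in polynomial time.

*Proof.* We arrange for the detectable part of $J^\mu(x)$ to cancel against the expected value of the next state.

*Three functions of $t$.* Let $R=\lceil\sqrt N\rceil$, and let $j(t)$ be the indicator of $\{3k:|k|\le R\}$. Put

$$a_0(t)=\tfrac13\big(j(t-1)+j(t)+j(t+1)\big).$$

This equals $1/3$ for $|t|\le3R+1$ and 0 elsewhere. The Fourier transform of $j-a_0$ is $\frac23(1-\cos\omega)\hat j(\omega)$, and $|\hat j(\omega)|\le1/|\sin(3\omega/2)|$. For $|\omega|<1/3$ the transform therefore has modulus at most $\pi|\omega|/9$.

Add to $a_0$ the part of $j-a_0$ with frequencies $|\omega|<1/3$, and call the result $a$. It is real, and $|a-a_0|\le1/162$. The function $j-a$ satisfies the hypothesis of Lemma 3 with $V=O(\sqrt N)$.

Let $m=\Pr_s(3\mid t)$, and define

$$F(t)=\mathbf 1\{3\mid t\}-m=\tfrac23\cos(2\pi t/3)+\big(\tfrac13-m\big).$$

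Lemma 3 with $h=1$ gives $|m-1/3|\le e^{-\Omega(N)}$. Since $\mathbb E_st^2=N/16$, we have $\Pr_s(|t|>3R)\le1/144$. For large $N$, the means $\bar j=\mathbb E_sj$ and $\bar a=\mathbb E_sa$ therefore lie in $[0.32,0.34]$. Also $-0.01\le a\le0.34$. None of $m$, $\bar j$ and $\bar a$ depends on $u$.

*The process.* Set

$$\beta(t)=\frac{\bar a-a(t)}{\alpha(1-m)\bar j}\in[-0.15,\,2.5].$$

The states are $(\sigma,s)\in\{\pm1\}\times G$. From $(\sigma,s)$, the siblings $(-\sigma,s')$ and $(-\sigma,s'')$ are drawn independently. The first has density $1+\beta(t)F(t')$ with respect to the uniform distribution on $G$, and the second likewise. This is a positive probability density, because $\mathbb E_sF=0$ and $\beta F\ge-0.85$. Since $\mathbb E_s\beta=0$, the uniform distribution on states is stationary. Moreover,

$$\Pr\big(j(t')=1\mid\sigma,s\big)=\bar j+\frac{\bar a-a(t)}\alpha\in[0.29,\,0.87]. \tag{8}$$

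Given the state, the reward is independent of the siblings. It is Bernoulli with mean

$$\frac12+\frac\sigma8\big(c_0+j(t)-a(t)\big),\qquad c_0=1+\alpha+\alpha\bar j+\bar a ,$$

which lies in $[0,1]$. By (8), the Bellman equation is solved by

$$J^\mu(\sigma,s)=\frac12+\frac{1-\alpha}8\,\sigma\,\big(1+j(t)\big).$$

*The features.* Use $\sigma\chi_A(s)$ for $|A|\le4R+2$, so that $\log d=\Theta(\sqrt N\log N)$. The score

$$\sigma\Big(B-\prod_{|k|\le R}(t-3k)^2\Big)$$

is linear in these features. When $B$ exceeds every value of the product, $J^\mu$ is a nondecreasing function of the score. Hence $\zeta=0$.

*The family is hidden.* Pass to a reference process in three steps. First make $s''$ uniform, then make $s'$ uniform, and finally delete $j-a$ from the reward.

The first step changes a query $\psi$ by an average of $\psi\,F(t'')$ over uniform $s''$, multiplied by a bounded factor that does not involve $s''$. Fix the other variables, bound that factor in absolute value, and apply Lemma 3 in $s''$. The change is $e^{-\Omega(N)}$ on average over $u$. The second step is the same, in $s'$. The third is Lemma 3 applied to $j-a$.

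*Rules independent of $u$.* The stationary density of $(s',s'')$ is

$$1+\mathbb E_s[\beta^2]\,F(t')F(t'').$$

For a fixed pair, replace $u$ by the coordinatewise product $us's''$. This exchanges $t'$ and $t''$, so it preserves the density and negates $\Delta$. Every rule independent of $u$ thus has the same expected loss as coin tossing. By (8), this loss is

$$\tfrac12\,\mathbb E|\Delta|\ \ge\ 0.11\cdot\frac{1-\alpha}8\ >\ \frac{1-\alpha}{80}.$$

The cost must therefore be $e^{\Omega(N)}$, and $N=\Theta\big((\log d/\log\log d)^2\big)$. □

The obstruction is computational. Let $\tilde J$ be any candidate, with error $e=J^\mu-\tilde J$, and let $x'$ be the state after $x$. By stationarity,

$$\mathbb E\Big[e(x)\big((1-\alpha)r+\alpha\tilde J(x')-\tilde J(x)\big)\Big]\ge(1-\alpha)\,\mathbb E[e^2].$$

An exhaustive search over the secrets, using differences of candidates as test functions, therefore needs only polynomially many transitions.

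## 6 Conclusion

For linear evaluation functions, the principle that order matters more than value can be achieved in polynomial time. ORD finds weights whose loss is controlled by the ordering error. With correctly ordered states it gives a greedy update that loses at most any prescribed $\epsilon$, and with exploratory restarts it gives a near-optimal policy. For statistical-query learners, neither the order of siblings alone nor one-step transitions alone will do.

The results have limits. ORD is a batch algorithm, and its sample bound is a polynomial of high degree. We do not know whether the factor $d^2$ in Theorem 1 can be reduced to the factor $d$ of Proposition 1. The lower bounds are unconditional, but they apply only to statistical-query learners.
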